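\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\Xt}{\tilde{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\supp}{Supp}

\title{Simplicity Bias in 1-Hidden Layer Neural Networks\\ from a Second Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{morwani2023} proved that infinitely wide $1$-hidden layer ReLU networks have an extreme \emph{simplicity bias}. If one coordinate separates the classes linearly, then the limit of gradient flow consists of two neurons reading only that coordinate, however many other coordinates separate the classes non-linearly. Their proof uses a primal-dual characterization, a case analysis, a truncated moment estimate and a one-variable maximization.

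We give a simpler proof of the full theorem. Specifically, (i) we bound the contribution of a neuron by the second moment of its pre-activation, and (ii) we read off the two neurons, their weights and their uniqueness from the equality case of this one bound. As a by-product, (iii) networks with nearly maximum margin, of any width, nearly ignore the non-linear coordinates.
\end{abstract}

\section{Introduction}

Neural networks often rely on the simplest predictive feature in the data and ignore the others, even when the others would give a more robust classifier \citep{shah2020}. \citet{morwani2023} made this \emph{simplicity bias} precise as follows. A model has \emph{low dimensional simplicity bias} (LD-SB) if its output is essentially determined by a low rank projection $Px$ of the input, although the complementary projection $P_\perp x$ also predicts the label.

Their main theorem establishes LD-SB in the \emph{independent features model} (IFM), where one coordinate is linearly separable with margin $\gamma\ge1$ and the rest are not linearly separable. Its hypotheses on training are those under which \citet{chizat2020} showed that the limit of gradient flow maximizes the margin. The work lies in finding the maximizer among all distributions of neurons and proving that it is unique.

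\medskip\noindent\textbf{Contributions}: We do this with one chain of inequalities. For each label $y=\pm1$, take a random point $X_y$ of that class whose first coordinate is $y\gamma$ and whose other coordinates are centered, uncorrelated and bounded by $1$. Every ReLU neuron $(w,b,a)$ of unit norm then satisfies
\[
ya\,\E\max(\ip{w}{X_y}+b,0)\;\le\;\max(ya,0)\sqrt{\E(\ip{w}{X_y}+b)^2}\;\le\;\frac{\sqrt{1+\gamma^2}}{2}\,\mathbf 1\{ya>0\},
\]
and exactly one neuron with $ya>0$ attains the bound. To reach margin $\sqrt{1+\gamma^2}/4$, a network must therefore give each class at least half of its mass. No mass is left over, so each half sits on that one neuron.

\medskip\noindent\textbf{Why is this simpler?}: The only earlier proof we know is the original one \citep[Appendix A.1]{morwani2023}. We keep its test points and remove two groups of steps.
\begin{enumerate}
\item \textbf{The analytic estimate.} That proof splits the pre-activation into its mean $\alpha$ and a Rademacher sum. An auxiliary lemma bounds a truncated mean of the sum, using symmetry, Cauchy--Schwarz and Chebyshev's inequality. It remains to show that
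\[
\alpha+\sqrt{\tfrac12\min\Bigl(\tfrac12,\tfrac{V}{2\alpha^2}\Bigr)V},\qquad V=\tfrac12-\tfrac{\alpha^2}{1+\gamma^2},
\]
is uniquely maximized at an endpoint, which is left to the reader. We do not split the pre-activation. Its second moment is a quadratic form whose top eigenvector is evident, so both the lemma and the maximization disappear.
\item \textbf{The surrounding structure.} That proof verifies two complementary slackness conditions, proves a separate claim about $|a|$, treats the two signs of $a$ by different arguments, and optimizes over mixtures of the two optimal neurons. Here one computation serves both classes, and its equality case gives the directions, the scales and the mixture weights together.
\end{enumerate}
Both proofs pass from gradient flow to margins through the theorem of \citet{chizat2020}, which says nothing about the form of the maximizer. The published ReLU version of that theorem is written for the exponential loss. We therefore also write out its proof in a form that covers cross entropy, so that no step rests on a citation.

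\medskip\noindent\textbf{Paper organization}: Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelims} fixes the setting. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:disc}. The new proof is in Appendix~\ref{app:main}. Appendix~\ref{app:flow} contains the background argument on gradient flow.

\section{Related Work}\label{sec:related}

\noindent\textbf{Simplicity bias}: \citet{shah2020} exhibited simplicity bias on specific datasets with linear and slab-shaped features, and \citet{morwani2023} treated the general IFM. \citet{lyu2021} showed that max-margin Leaky ReLU networks on linearly separable data are linear when the data are invariant under $(x,y)\mapsto(-x,-y)$. Their proof symmetrizes the network, whereas IFM datasets need not have this symmetry.

\medskip\noindent\textbf{Identifying max-margin networks}: Bounding a margin by an average over data points, one neuron at a time, is weak duality. It is used by \citet{chizat2020} and \citet{morwani2023}, and is developed into a general method by \citet{morwani2024}. From \citet{morwani2023} we take the test points and the idea of discarding terms of the wrong sign. The balancing inequality $2|a|\norm{v}\le a^2+\norm{v}^2$ is standard for homogeneous networks \citep{neyshabur2015}, and bounding a Rademacher average by a second moment is standard in learning theory \citep{bartlett2002}. Our contribution is the observation that this crude bound, applied to the uncentered pre-activation of each class, is tight for the IFM.

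\medskip\noindent\textbf{Implicit bias of gradient descent}: \citet{chizat2020} characterized the limits of infinite width gradient flow, building on \citet{chizat2018}. The use of a balanced initialization to handle ReLU also appears in \citet{wojtowytsch2020}. Appendix~\ref{app:flow} follows the method of Chizat and Bach, and we claim no new idea there.

\section{Preliminaries}\label{sec:prelims}

\subsection{Basic notions}

\noindent\textbf{Networks.} Let $\phi(z)=\max(z,0)$, and write $\xt=(x,1)$ for $x\in\R^d$. A neuron is a pair $\theta=(v,a)$, where $v=(w,b)\in\R^{d+1}$ holds the input weights and bias, and $a\in\R$ is the output weight. A distribution $\nu$ of neurons computes
\[
f(\nu,x)=\int a\,\phi(\ip{v}{\xt})\,d\nu(v,a).
\]
We write $\cP(\sS^{d+1})$ for the distributions on the unit sphere $\norm{v}^2+a^2=1$.

\medskip\noindent\textbf{Margin.} Given a distribution $\cD$ on $\R^d\times\{\pm1\}$, the margin of $\nu$ is
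\[
m(\nu)=\inf_{(x,y)\in\supp(\cD)}y f(\nu,x).
\]

\subsection{Infinite width training in the rich regime}\label{sec:flow}

Suppose that the law $\rho$ of $x$ has bounded density and bounded support $\cX$, and that the label $y=y(x)$ is continuous on $\cX$. Let $\ell$ be the cross entropy loss $\log(1+e^{-z})$ or the exponential loss $e^{-z}$, and put $\psi=-\ell'$.

In the rich regime, $\theta(0)$ is uniform on $\sS^d\times\{\pm1\}$. Let $\mu_t$ be the law of $\theta(t)$, and let $p_t$ be the probability measure on $\cX$ proportional to $\psi(yf(\mu_t,x))\,d\rho(x)$. Up to a change of time, gradient flow on $\int\ell(yf(\mu,x))\,d\rho$ is
\begin{equation}\label{eq:flow}
\dot\theta=\nabla_\theta\bigl(a\,g_t(v)\bigr),\qquad\text{where}\quad g_t(v)=\int y\,\phi(\ip{v}{\xt})\,dp_t(x).
\end{equation}
Put $M_t=\E\norm{\theta(t)}^2$. The normalized network $\nu_t\in\cP(\sS^{d+1})$ is the law of $\theta(t)/\norm{\theta(t)}$ after reweighting by $\norm{\theta(t)}^2/M_t$. Thus $f(\mu_t,\cdot)=M_tf(\nu_t,\cdot)$.

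The flow \emph{converges} to $\nu_\infty$ if $\nu_t\to\nu_\infty$ weakly. It satisfies the \emph{technical conditions} if $p_t$ converges weakly and $g_t$ converges in $C^1(\sS^d)$ to a function $g$ whose regular values are dense in $\R$ (the Morse--Sard property).\footnote{These are the conditions that \citet{morwani2023} adopt from \citet{chizat2020}, who write $\nabla S(\hat h(\mu_t))$ for $p_t$ and $F'_{\mu_t}$ for $a\,g_t(v)$. For cross entropy these objects carry a scalar factor, which tends to $1$ when $\nabla S$ converges to a probability measure. A critical point $u$ of $g$ on $\sS^d$ gives a critical point $(u,1)/\sqrt2$ of $a\,g(v)$ on $\sS^{d+1}$ with value $g(u)/2$, so the Morse--Sard property passes from $a\,g(v)$ to $g$.}

\begin{theorem}[after {\citealp[Theorem 5]{chizat2020}}]\label{thm:CB}
In this setting, suppose that some element of $\cP(\sS^{d+1})$ has positive margin. If the flow converges to $\nu_\infty$ and satisfies the technical conditions, then $\nu_\infty$ maximizes $m$ over $\cP(\sS^{d+1})$.
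\end{theorem}

Appendix~\ref{app:flow} gives a proof for both losses.

\section{Characterization of simplicity bias by second moments}\label{sec:results}

\subsection{Dataset}\label{sec:data}

In an IFM dataset, both labels have positive probability and the coordinates of $x$ are independent given $y$. Let $S_i^y$ be the support of $x_i$ given $y$, so that class $y$ has support $S_1^y\times\dots\times S_d^y$. The assumptions of \citet{morwani2023} are the following.
\begin{itemize}
\item \emph{One linear coordinate:} $\gamma\in S_1^{+1}\subseteq[\gamma,\infty)$ and $-\gamma\in S_1^{-1}\subseteq(-\infty,-\gamma]$.
\item \emph{The other coordinates are non-linear:} $\{-1,1\}\subseteq S_i^{+1}$ and $0\in S_i^{-1}$ for every $i\ge2$.
\item \emph{They determine the label:} $S_i^{+1}\cap S_i^{-1}=\emptyset$ for some $i\ge 2$.
\end{itemize}

\subsection{Main result}

Let $P$ be the projection of $\R^d$ onto the first coordinate, and let $P_\perp=I-P$. For $y=\pm1$, define
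\[
R=\sqrt{1+\gamma^2},\qquad u_y=\frac{(y\gamma,0,\dots,0,1)}{R}\in\sS^d,\qquad \theta_y=\frac{(u_y,y)}{\sqrt2}\in\sS^{d+1},
\]
and set $\nu^*=\frac12\delta_{\theta_{+1}}+\frac12\delta_{\theta_{-1}}$.

\begin{theorem}[{\citealp[Theorem 4.1]{morwani2023}}]\label{thm:main}
Consider an IFM dataset as in Section~\ref{sec:data}, with $\gamma\ge1$, bounded density and bounded support. If infinite width gradient flow in the rich regime with cross entropy loss converges and satisfies the technical conditions, then its limit is $\nu^*$. Moreover,
\[
f(\nu^*,Px+P_\perp x')=f(\nu^*,x)\qquad\text{for all }x,x'\in\R^d.
\]
\end{theorem}

Since $P_\perp x$ determines the label by the third assumption, this is LD-SB with a projection of rank one. The proof is in Appendix~\ref{app:main}, and it applies equally to the exponential loss.

\subsection{Nearly maximum margin}

The same inequality gives an approximate version, proved in Appendix~\ref{app:approx}. It includes finite networks, which correspond to finitely supported $\nu$.

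\begin{proposition}\label{prop:approx}
Consider an IFM dataset as in Section~\ref{sec:data} with $\gamma\ge1$. If $\nu\in\cP(\sS^{d+1})$ has $m(\nu)\ge(1-\epsilon)\,m(\nu^*)$, then $\int\norm{P_\perp w}^2\,d\nu\le2\epsilon$, and for all $x,x'\in\R^d$,
\[
|f(\nu,Px+P_\perp x')-f(\nu,x)|\le\sqrt{2\epsilon}\,\norm{P_\perp(x-x')}.
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

The proof shows why the number of non-linear features is irrelevant. The second moment matrix of the test point $\Xt_y$ has eigenvalue $1+\gamma^2$ in the direction $u_y$, and each non-linear coordinate adds an eigenvalue of at most $1$. Adding coordinates can increase the trace, but what a neuron can achieve is bounded by the top eigenvalue. Independence is used only to place the test points in the support of the data.

Like the original theorem, Theorem~\ref{thm:main} is conditional on the convergence of the flow and on the technical conditions. It would be interesting to remove these hypotheses for the IFM. We have not revisited the separate result of \citet{morwani2023} on the lazy regime.

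\appendix

\section{Proofs for the rich regime}

\subsection{Proof of the main result}\label{app:main}

Theorem~\ref{thm:main} follows from the next statement. Indeed, Theorem~\ref{thm:CB} then identifies the limit of the flow as $\nu^*$, and both neurons of $\nu^*$ have $P_\perp w=0$.

\begin{theorem}\label{thm:unique}
For every IFM dataset as in Section~\ref{sec:data} with $\gamma\ge1$, the distribution $\nu^*$ is the unique maximizer of $m$ over $\cP(\sS^{d+1})$, and $m(\nu^*)=R/4$.
\end{theorem}

\begin{proof}
\textbf{The margin of $\nu^*$.} On the support of $\cD$ we have $yx_1\ge\gamma$, so $\ip{u_y}{\xt}\ge R$ and $\ip{u_{-y}}{\xt}\le(1-\gamma^2)/R\le0$. Hence $yf(\nu^*,x)=\frac14\ip{u_y}{\xt}\ge R/4$, with equality when $yx_1=\gamma$.

\medskip\noindent\textbf{One neuron.} Let $X_{+1}=(\gamma,\sigma_2,\dots,\sigma_d)$, with independent uniform signs $\sigma_i$, and let $X_{-1}=(-\gamma,0,\dots,0)$. Then $X_y$ always lies in the support of class $y$. For $v=(w,b)$,
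\[
\E\ip{v}{\Xt_y}^2\;\le\;(1+\gamma^2)\ip{v}{u_y}^2+\sum_{i=2}^d w_i^2\;\le\;\norm{v}^2+\gamma^2\ip{v}{u_y}^2,
\]
since the cross terms have mean zero and $u_y$ is a unit vector orthogonal to coordinates $2,\dots,d$. As $0\le\E\phi(Z)\le\sqrt{\E Z^2}$ for any random variable $Z$, every $(v,a)\in\sS^{d+1}$ satisfies
\begin{equation}\label{eq:key}
ya\,\E\phi(\ip{v}{\Xt_y})\;\le\;\phi(ya)\sqrt{\norm{v}^2+\gamma^2\ip{v}{u_y}^2}\;\le\;R\,\phi(ya)\norm{v}\;\le\;\frac R2\,\mathbf 1\{ya>0\}.
\end{equation}
Suppose that $ya>0$ and equality holds throughout. The last step gives $ya=\norm{v}=1/\sqrt2$, and the middle step gives $v=\pm u_y/\sqrt2$. The minus sign would make the left side zero, because $\ip{u_y}{\Xt_y}=R$. So $(v,a)=\theta_y$.

\medskip\noindent\textbf{Optimality and uniqueness.} Let $\nu\in\cP(\sS^{d+1})$ have $m(\nu)\ge R/4$. Integrating \eqref{eq:key} against $\nu$ gives
\[
\frac R4\;\le\;\E\bigl[yf(\nu,X_y)\bigr]\;\le\;\frac R2\,\nu\{ya>0\}\qquad\text{for }y=\pm1.
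\]
The sets $\{a>0\}$ and $\{a<0\}$ are disjoint, so each has mass exactly $1/2$, and \eqref{eq:key} is an equality $\nu$-almost everywhere. Thus the mass on $\{ya>0\}$ sits at $\theta_y$, and $\nu=\nu^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

\begin{proof}
We have $\ip{v}{u_y}^2\le\norm{v}^2-\norm{P_\perp w}^2$ and $\gamma^2\ge R^2/2$. So the square root in \eqref{eq:key} is at most $Rq$, where $q=(\norm{v}^2-\frac12\norm{P_\perp w}^2)^{1/2}$. Integrate the first inequality of \eqref{eq:key} and sum over $y$ to obtain
\[
(1-\epsilon)\frac R2\le 2m(\nu)\le R\int|a|\,q\,d\nu\le\frac R2\int(a^2+q^2)\,d\nu=\frac R2\Bigl(1-\frac12\int\norm{P_\perp w}^2d\nu\Bigr).
\]
This is the first claim. Since $\phi$ is $1$-Lipschitz and $|a|\le1$, the difference in the second claim is at most $\norm{P_\perp(x-x')}\int\norm{P_\perp w}\,d\nu$, and Cauchy--Schwarz finishes the proof.
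\end{proof}

\section{Convergence to the max-margin classifier for both losses}\label{app:flow}

This appendix proves Theorem~\ref{thm:CB}, the step that \citet{morwani2023} use as a black box. It makes no use of the IFM.

\begin{proof}[Proof of Theorem~\ref{thm:CB}]
Fix any $\nu\in\cP(\sS^{d+1})$ with $m(\nu)>0$. We show that $m(\nu_\infty)\ge m(\nu)$ by bounding the growth rate of $M_t$ from both sides. Let $K=\max_{x\in\cX}\norm{\xt}$, so that $|g_t|\le K$ on $\sS^d$.

\medskip\noindent\textbf{Polar form.} Since $g_t$ is $1$-homogeneous, \eqref{eq:flow} conserves $a^2-\norm{v}^2$, which is initially $0$. Hence $\theta(t)=r(t)\,(u(t),s)$, with $u(t)\in\sS^d$, a constant sign $s$, and $r(0)=1$. Writing $\nabla$ for the gradient on the sphere, \eqref{eq:flow} becomes
\[
\dot r=s\,g_t(u)\,r,\qquad \dot u=s\,\nabla g_t(u).
\]
In particular $e^{-Kt}\le r(t)\le e^{Kt}$, so the density of $p_t$ is bounded on bounded time intervals.

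On such intervals $\nabla g_t$ is uniformly Lipschitz. Indeed, it is the tangential part of $\int y\,\mathbf 1\{\ip{u}{\xt}>0\}\,\xt\,dp_t$. The indicators for $u=(w,b)$ and $u'$ differ only on the slab $|\ip{u}{\xt}|\le\delta$, where $\delta=K\norm{u-u'}$. If $\delta\le1/2$ and this slab meets $\cX$, then $1\le|b|+\norm{w}\le\frac12+(K+1)\norm{w}$. The slab then has width at most $4(K+1)\delta$, and so has $p_t$-measure $O(\delta)$. It follows that for each $s$ the map $u(0)\mapsto u(t)$ is a homeomorphism of $\sS^d$. Thus the law of $u(t)$ given $s$ has full support at all times.

\medskip\noindent\textbf{Lower bound on growth.} For every $t$,
\[
m(\nu)\le\int yf(\nu,x)\,dp_t=\int a\,g_t(v)\,d\nu\le\tfrac12\max_{\sS^d}|g_t|.
\]
So there is a sign $s$ with $\max_{\sS^d}sg\ge2m(\nu)$. Let $\lambda<2m(\nu)$ be a regular value of $sg$. On the compact set $\{sg=\lambda\}$ the gradient $\nabla g$ does not vanish, so there is a time $t_0$ after which $\ip{\nabla g}{\nabla g_t}>0$ on this set. A neuron of sign $s$ has $\frac{d}{dt}sg(u)=\ip{\nabla g(u)}{\nabla g_t(u)}$. Therefore, if its direction lies in the nonempty open set $\{sg>\lambda\}$ at time $t_0$, it stays there forever. These neurons have positive probability by full support, and they satisfy $\log r(t)\ge\lambda t-o(t)$ uniformly. Letting $\lambda$ increase to $2m(\nu)$ through regular values gives
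\begin{equation}\label{eq:growth}
\liminf_{t\to\infty}\frac{\log M_t}{t}\ge4m(\nu).
\end{equation}
In particular, $M_t\to\infty$.

\medskip\noindent\textbf{Upper bound on growth.} Since $a\,g_t(v)$ is $2$-homogeneous, $\dot M_t=4\,\E[a\,g_t(v)]$, that is,
\begin{equation}\label{eq:mass}
\frac{d}{dt}\log M_t=4\int yf(\nu_t,x)\,dp_t(x).
\end{equation}
Put $m_+=\max(m(\nu_\infty),0)$ and fix $\epsilon>0$. The set $A=\{x\in\cX: yf(\nu_\infty,x)<m_++\epsilon\}$ is nonempty and open in $\cX$, so $\rho(A)>0$. The functions $f(\nu_t,\cdot)$ are $1$-Lipschitz and converge pointwise to $f(\nu_\infty,\cdot)$, hence uniformly on $\cX$. So $yf(\nu_t,x)\le m_++2\epsilon$ on $A$ for large $t$. For both losses, $\psi$ is decreasing and $e^{-z}/2\le\psi(z)\le e^{-z}$ for $z\ge0$. Therefore
\[
p_t\{yf(\nu_t,x)>m_++3\epsilon\}\le\frac{\psi\bigl(M_t(m_++3\epsilon)\bigr)}{\rho(A)\,\psi\bigl(M_t(m_++2\epsilon)\bigr)}\le\frac{2e^{-\epsilon M_t}}{\rho(A)}\longrightarrow0.
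\]
As $|f(\nu_t,\cdot)|\le K$ on $\cX$ and $\epsilon$ is arbitrary, the right side of \eqref{eq:mass} has limit superior at most $4m_+$. Comparing with \eqref{eq:growth} gives $m_+\ge m(\nu)>0$, and so $m(\nu_\infty)\ge m(\nu)$.
\end{proof}

\end{document}
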